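# A One-Slice Proof of Dimensionality Reduction for Kernel Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When a version space algorithm selects the next instance to label, it needs the probability that a consistent classifier gives each candidate a positive label. For kernel classifiers over $N$ data points, this probability is a ratio of volumes in dimension $N+1$. The main theorem of Di Palma, Diao, and Liu (2020) states that, after $t$ labels, it can be computed exactly from a single convex body of dimension $t+2$. Their argument passes through three lemmas and a change of basis. We give a direct proof with no auxiliary lemma: once the candidate is listed right after the labeled points, the slices of the version space in Cholesky coordinates are scaled copies of the smaller body, and scaling preserves predictions. The proof also avoids an incorrect density computation in the original argument.

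**Keywords:** active learning, version space, kernel classifiers, dimensionality reduction, Cholesky decomposition

## 1. Introduction

Active learning aims to build an accurate classifier from few labels by letting the learner decide which instances are labeled. Version space algorithms do so by keeping track of all classifiers that agree with the labels seen so far. In particular, Generalized Binary Search (GBS) asks about the instance that splits this set most evenly, a rule with near-optimal average label complexity (Dasgupta, 2005; Golovin and Krause, 2011).

For kernel classifiers, however, the dimension of the version space grows with the data set, which makes the splits costly to measure. Di Palma et al. (2020) overcome this difficulty with their main result, Theorem 11, which reduces the dimension to the number of labels plus two. In this note, we give a simpler proof of that theorem, based on two observations.

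**Ordering.** The unlabeled points can be listed in any order. If the candidate comes first among them, then the Cholesky factor of the kernel matrix already separates the $t+2$ relevant coordinates from the rest. No subspace, rotation, or basis has to be constructed.

**Slicing.** Fixing the remaining coordinates only changes the radius available to the relevant ones, and the sign of a linear function does not depend on scale.

Our contributions are as follows:

1. *A direct proof* (Section 3 and Appendix A): We prove the theorem under its original hypotheses, using one linear change of variables and Fubini's theorem. The proof gives an explicit map from the full version space to the reduced one.

2. *A comparison with other proofs* (Section 4): We identify the steps that become unnecessary. We also show that one step of the original proof fails as written, although the lemma it supports is true.

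## 2. Related Work

This section reviews earlier forms of the reduction and the geometry behind it.

**Version Space Algorithms.** Two works are closest to ours.

- *Kernel Query-by-Committee* (Gilad-Bachrach et al., 2006): The idea of restricting the version space to the span of the labeled points and the candidate is due to this work (Theorem 1). The resulting body changes with the candidate.

- *OptVS* (Di Palma et al., 2020): This work extends that result and introduces partial Cholesky factors, so that one body serves all candidates. The theorem proved below and the substitution $\alpha\mapsto L^T\alpha$ are theirs. Their proof also splits a vector into relevant and remaining coordinates. It conditions on the former, whereas ours conditions on the latter.

**Solid Angles.** The underlying geometric fact, that adding free coordinates to a cone preserves its solid angle, is classical. It is usually expressed through Gaussian measure; see Amelunxen and Lotz (2017, Sections 2.2 and 2.3) and Kabluchko and Zaporozhets (2020, Section 1.3). Related ratios of orthant probabilities appear in Gaussian process classification (Atiya et al., 2013). We do not invoke these results. Our slicing step is Cavalieri's principle, used as in the textbook computation of the volume of a ball.

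## 3. Generalized Binary Search over Kernel Classifiers

In this section, we recall the setting of Di Palma et al. (2020) and state the theorem. Its proof is given in Appendix A.

### 3.1 Kernel Classifiers

Let $x_1,\dots,x_N$ be the data points, and let $k$ be a kernel whose matrix $K_{ij}=k(x_i,x_j)$ is positive-definite. For a matrix $M$, we write $M_i$ for its $i$-th row, viewed as a column vector, and $M_i^r$ for the $r$-th entry of that row. A parameter $(b,\alpha)\in\mathbb R\times\mathbb R^N$ labels $x_i$ with the sign of $b+K_i^T\alpha$.

Suppose that $x_1,\dots,x_t$ have received the labels $y_1,\dots,y_t\in\{\pm1\}$. The *version space* is

$$
\mathcal V_\alpha=\left\{(b,\alpha):\ b^2+\alpha^TK\alpha\le1\ \text{ and }\ y_i(b+K_i^T\alpha)\ge0,\ 1\le i\le t\right\}.
$$

As in the original theorem, the prior is uniform. The *cut probabilities* of a point $x_j$ are therefore

$$
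p_{x_j,\pm}=\mathbb P\left(\pm(b+K_j^T\alpha)>0\right),\qquad (b,\alpha)\sim \mathrm{Unif}(\mathcal V_\alpha),
$$

and GBS queries an unlabeled point that maximizes $1-p_{x_j,+}^2-p_{x_j,-}^2$.

### 3.2 Dimensionality Reduction

Write $K=LL^T$, where $L$ is lower-triangular with positive diagonal.

**Definition 1 (Partial Cholesky Factors and Reduced Body)** *For $1\le i\le N$, set*

$$
\ell_i=\left(1,\ L_i^1,\dots,L_i^t,\ \sqrt{K_{ii}-\sum_{r=1}^t(L_i^r)^2}\right)\in\mathbb R^{t+2}.
$$

*The reduced body is*

$$
W_t=\left\{w\in\mathbb R^{t+2}:\ \|w\|\le1\ \text{ and }\ y_i\,\ell_i^Tw\ge0,\ 1\le i\le t\right\}.
$$

Both $\mathcal V_\alpha$ and $W_t$ are bounded. Each has $t$ linearly independent linear constraints, because $K$ and the leading $t\times t$ block of $L$ are invertible. Hence both sets have nonempty interior, and their uniform distributions are well defined.

**Theorem 2 (Di Palma et al., 2020, Theorem 11)** *If $w\sim\mathrm{Unif}(W_t)$, then for every $1\le j\le N$,*

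$$
p_{x_j,\pm}=\mathbb P\left(\pm\,\ell_j^Tw>0\right).
$$

The body $W_t$ does not depend on $j$, so the same samples can be used to estimate the cut probabilities of every candidate. Since the identity is exact, the reduction leaves the GBS rule and its guarantees unchanged.

## 4. Comparison with Other Proofs

We now compare Appendix A with the original proof and with the standard Gaussian approach.

### 4.1 Comparison with the Original Proof

After the Cholesky substitution, Di Palma et al. (2020) take four steps:

1. They prove a projection lemma by rotating a subspace and lifting a sample from it (Lemma 26).
2. They apply it to a subspace attached to the candidate (Lemma 8).
3. They construct an orthonormal basis of that subspace (Lemma 9).
4. They rewrite the constraints and the prediction in that basis (Appendix A.5).

In our proof, ordering removes the need for the subspace and its basis, and slicing replaces the projection lemma.

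The direction of conditioning also matters for correctness. The original lifting draws $U$ uniformly from the low-dimensional body, draws $V$ uniformly from the ball of radius $\sqrt{1-\|U\|^2}$, and concludes that $(U,V)$ is uniform over the full body. This overlooks that the normalizing constant for $V$ depends on $U$. For example, take the half-disc $\{u^2+v^2\le1,\ u\ge0\}$ and the subspace $\{v=0\}$. The construction produces the density

$$
\frac{1}{2\sqrt{1-u^2}},
$$

which is not constant.

The lemma itself is true. Suppose that $W$ is cut from the unit ball by homogeneous constraints whose normals lie in a subspace $S$. Then its slice above $v\in S^\perp$ is $\sqrt{1-\|v\|^2}\,(W\cap S)$, and the slicing step of Appendix A applies unchanged.

### 4.2 Comparison with the Gaussian Approach

Another proof can be assembled from standard facts about solid angles. After the Cholesky substitution, one checks that the vectors $(1,L_i)$ and $\ell_i$, for $i\in\{1,\dots,t,j\}$, have the same Gram matrix. Polar coordinates show that a cone has equal mass under the uniform distribution on the ball and under the standard Gaussian. One then passes to a Gaussian in dimension $N+1$, uses that its linear images are determined in law by their covariances, and passes back to the ball in dimension $t+2$. Taking a ratio of two such masses gives the theorem.

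Our proof uses a similar amount of linear algebra, but it needs no auxiliary distribution, polar decomposition, or property of Gaussian vectors. It also produces $w$ as an explicit function of $(b,\alpha)$, with the same prediction at the candidate.

## 5. Conclusion

We gave a direct proof of the dimensionality reduction theorem for kernel version spaces. For each candidate, the reduced body is the common shape of a family of parallel slices of the version space, and the candidate cuts all these slices in the same proportion.

## Appendix A. Proofs

### A.1 Proof of Theorem 2

If $j\le t$, both sides equal $1$ for the sign $y_j$ and $0$ for the opposite sign, since hyperplanes have volume zero. We therefore assume $j>t$.

**Ordering.** By $K=LL^T$, the first $t$ entries of $L_i$ form the vector $\tilde L^{-1}(K_{1i},\dots,K_{ti})^T$, where $\tilde L$ is the Cholesky factor of the kernel matrix of the labeled points. Reordering the unlabeled points thus preserves each point's partial Cholesky factor. It also preserves each point's cut probabilities, as it only permutes the coordinates of $\alpha$. So we may take $j=t+1$. Since $L$ is lower-triangular with positive diagonal and $\|L_i\|^2=K_{ii}$, we have

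$$
(1,L_i)=(\ell_i,0,\dots,0)\qquad\text{for } i\le t+1.
$$

**Slicing.** Draw $(b,\alpha)$ uniformly from $\mathcal V_\alpha$, and write $(b,L^T\alpha)=(u,v)$ with $u\in\mathbb R^{t+2}$ and $v\in\mathbb R^{N-t-1}$. (If $N=t+1$, then $v$ is empty and $\|v\|=0$.) Then

$$
b^2+\alpha^TK\alpha=\|u\|^2+\|v\|^2,\qquad b+K_i^T\alpha=\ell_i^Tu\quad\text{for } i\le t+1. \tag{1}
$$

The change of variables is linear and invertible, so by (1) the pair $(u,v)$ is uniform over

$$
\left\{(u,v):\ \|v\|\le1,\ \ u\in\sqrt{1-\|v\|^2}\;W_t\right\}.
$$

Almost surely $\|v\|<1$. By Fubini's theorem, given $v$, the vector $u$ is uniform over its slice $\sqrt{1-\|v\|^2}\,W_t$. Hence

$$
w=\frac{u}{\sqrt{1-\|v\|^2}}
$$

is uniform over $W_t$ given $v$, and so also unconditionally. By (1), $\ell_j^Tw$ has the same sign as $b+K_j^T\alpha$, which proves the theorem. ■

## References

Dennis Amelunxen and Martin Lotz. Intrinsic volumes of polyhedral cones: A combinatorial perspective. *Discrete & Computational Geometry*, 58(2):371–409, 2017.

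Amir F. Atiya, Hatem A. Fayed, and Ahmed H. Abdel-Gawad. A new Monte Carlo based algorithm for the Gaussian process classification problem. arXiv:1302.7220, 2013.

Sanjoy Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, pages 337–344, 2005.

Luciano Di Palma, Yanlei Diao, and Anna Liu. Efficient version space algorithms for "human-in-the-loop" model development. Manuscript, HAL hal-03064769, 2020.

Ran Gilad-Bachrach, Amir Navot, and Naftali Tishby. Query by committee made real. In *Advances in Neural Information Processing Systems 18*, pages 443–450, 2006.

Daniel Golovin and Andreas Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

Zakhar Kabluchko and Dmitry Zaporozhets. Absorption probabilities for Gaussian polytopes and regular spherical simplices. *Advances in Applied Probability*, 52:588–616, 2020.
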